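# Limits of Prediction from Time-Series Data with Latent Variables and Random Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Hosseini, Kannan, Zhang and Poovendran, in which each of several time series reads its own latent state through an independent random lag. They fit the model from covariances, and they ask about optimal prediction and imputation, particularly for long lags.

We determine exactly how far linear prediction can be improved. Over all stable systems with a given lag distribution, the supremum of the ratio of the best linear error to the optimal error is a constant $\kappa$, given by the variational formula of Gaussian feedback capacity. A single scalar filter that ignores the latent graph is always within a factor $\kappa$ of optimal. For a fair binary lag, $\kappa\approx6.36$, and two series suffice to approach it. For lags uniform on $L$ values, $\kappa=1+\Theta(L^{-2/3})$. For imputation, we find the exact constant without feedback and show that it is infinite with feedback.

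## I. Introduction

Linear temporal models are often judged by their forecasts, since the true dependency graph is rarely available. Hosseini et al. [1] proposed a linear model with latent memory and random lags. They showed that certain combinations of its matrices are identifiable from covariances, and they reported better forecasts than Granger Lasso. They left open the study of optimal prediction and imputation, especially when the maximum lag is large.

The analysis in [1] treats the observations as Gaussian, in which case the best linear predictor would be optimal. In general, however, they are Gaussian only conditionally on the lags. A nonlinear predictor may therefore beat every linear one, even if all covariances are known exactly. We find the largest possible gain. Our contributions are as follows.

1. We prove a lower bound on the one-step error of every predictor, in every dimension. No method beats one fixed scalar filter by more than a factor $\kappa$, even if it is given the parameters and the latent states.
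2. We construct sparse systems in which the optimal predictor beats the best *multivariate* linear predictor by a factor arbitrarily close to $\kappa$. The gap survives perturbation, so it is not excluded by genericity.
3. We evaluate $\kappa$ in two regimes:
   - For binary lags we give a closed form, attained by exponential smoothing.
   - For long uniform lags the largest possible relative gain is of order $\theta_{\max}^{-2/3}$.
4. We settle the corresponding question for a missing observation.

To see why such a limit exists, suppose that a latent state changes substantially within the range of the lag. Reading it at a random lag then creates a large error that nobody can predict. The signal thus generates its own noise, and this acts as a power constraint. One consequence is that, with long uniform lags, learning the latent graph can barely improve a one-step forecast, however strong its edges are.

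Section II discusses earlier work and Section III gives the model. Section IV derives the power constraint. Section V states the main results, Section VI evaluates the constant, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

The closest result in spirit is due to Kanter [2]. For moving averages of i.i.d. variables, he bounded the gain of nonlinear over linear prediction by a constant that depends only on the input distribution. Shepp, Slepian and Wyner [3] studied nonlinear predictors for such processes. In our setting the effective noise depends on the signal, and other series carry side information, so these results do not apply. We know of no earlier bound on the gain in the model of [1].

Replacing a random lag by its mean filter plus white noise goes back to the study of timing jitter [4]. Similar decompositions give mean-square stability criteria for control over fading channels [5] and randomly delayed channels [6]. Our Lemmas 1 and 3 are of this kind. Choosing a predictor against a least favorable spectrum is the method of robust prediction [7], [8]. Those works compare linear predictors with one another, whereas we compare with all predictors. A different link between minimax filtering and capacity appears in [9].

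The variational problem that we reach has the form of Kim's formula for feedback capacity [10]. The value in Theorem 3 agrees with his formula for first-order noise, and the loop used there is a Schalkwijk–Kailath scheme. We give a direct proof. The sign change in Lemma 2 is the device of Cover and Pombra [11]. What is new is that these quantities govern prediction under random lags, and that they are approached inside the model by predictors that see only the observations.

## III. Model and Problem Setup

The latent vector $z_t$ and the observed vector $x_t$ lie in $\mathbb R^p$ and satisfy

$$
\begin{aligned}
z_t&=Az_{t-1}+Bx_{t-1}+v_t,\\
x_t(i)&=z_{t-\Theta_t(i)}(i)+(Dx_{t-1})(i)+w_t(i).
\end{aligned}\tag{1}
$$

The noises $v_t,w_t$ are i.i.d. centered Gaussian vectors with covariances $\Sigma_V,\Sigma_W\succeq0$. The lags $\Theta_t(i)$ are i.i.d. with mass function $q$ on $\{0,\dots,\theta_{\max}\}$. The three families are independent. Throughout, $q$ is fixed and **is not a point mass**.

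**Definition 1.** The system is *stable* if, with $v=w=0$, it tends to zero in mean square from every initial state.

The stacked state $X_t=(z_t,\dots,z_{t-\theta_{\max}},x_t)$ satisfies $X_t=M_tX_{t-1}+\eta_t$ with i.i.d. pairs $(M_t,\eta_t)$. Stability means that $\mathbb E[M_t\otimes M_t]$ has spectral radius below one. We always take the stationary solution

$$X_t=\sum_{j\ge0}M_t\cdots M_{t-j+1}\eta_{t-j}.\tag{2}$$

Its covariances decay geometrically, so its spectral density is continuous.

We write $\zeta$ both for the backward shift and for a point $e^{i\omega}$ of the unit circle. The symbols $\int$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to normalized measure on the circle. Put

$$Q(\zeta)=\sum_\theta q_\theta\zeta^\theta,\qquad \gamma=1-|Q|^2,\qquad n=\gamma/|Q|^2 .$$

Both $\gamma$ and $|Q|^2$ are nonzero trigonometric polynomials, so $\log n$ is integrable.

Let $y_t=x_t-Dx_{t-1}$. Let $\mathcal H$ be the set of real power series $H$ with square-summable coefficients and $H(0)=1$. Each $H\in\mathcal H$ defines a predictor

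$$\hat x_t=Dx_{t-1}-\sum_{j\ge1}H_j\,y_{t-j}.\tag{3}$$

**Definition 2.** We consider four mean square errors for predicting $x_t(i)$:

- $\mathrm{Err}_i(H)$ is the error of (3).
- $\mathrm{Lin}_i$ is the error of the best linear function of all past observations.
- $\mathrm{Opt}_i$ is the error of the best measurable function of all past observations.
- $N_i$ is the error of an oracle that knows $\mathcal G_t=\sigma(v_s,\ s\le t;\ w_s,\Theta_s,\ s<t)$.

The oracle knows the past observations and all latent states up to and including $z_t$. Hence

$$N_i\le\mathrm{Opt}_i\le\mathrm{Lin}_i\le\mathrm{Err}_i(H).$$

We use two classical formulas of Kolmogorov and Szegő [12]. A real scalar process with bounded spectral density $S$ has linear prediction error

$$\Phi(S):=\exp\int\log S=\inf_{H\in\mathcal H}\int|H|^2S.\tag{4}$$

Its linear interpolation error, given its values at all other times, is $(\int 1/S)^{-1}$.

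## IV. System Equations

We first describe the spectra that (1) can produce. Let $F$ be a bounded analytic function on the disc with real coefficients and $F(0)=0$. Let $g\ge0$ be a bounded even function on the circle. Call $(F,g)$ *feasible* if

$$\int\gamma\,(|F|^2+g)\le1,\tag{5}$$

and define

$$S_{F,g}=|1+QF|^2+|Q|^2g .$$

With $f=|F|^2+g$ we have $S_{F,g}=1+2\,\mathrm{Re}(QF)+|Q|^2f$. This is affine in $(F,f)$, and the constraints $f\ge|F|^2$ and $\int\gamma f\le1$ are convex. The spectra of feasible pairs therefore form a convex set, which contains the constant $1$.

**Lemma 1.** *In a stable system, let $e=y-Qz$, and let $f_i$ be the spectral density of $z(i)$. Then $e$ is white with covariance $\Sigma_W+\mathrm{diag}(\int\gamma f_i)$, and $N_i=\mathbb E\,e_t(i)^2$. The spectral density of $y(i)$ is $N_iS_{F,g}$ for a feasible pair. One can take $F=0$ if $B=0$, and $F'(0)\ge0$ if $B$ is diagonal and nonnegative.*

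*Proof.* The pair $(\Theta_t,w_t)$ is independent of $\mathcal G_t$, so $\mathbb E[y_t\mid\mathcal G_t]=(Qz)_t$. Thus $e$ is a martingale difference sequence and is the oracle's error. The lags of different coordinates are independent, and the lag of coordinate $i$ contributes variance

$$\mathbb E\,z_t(i)^2-\mathbb E\,(Qz)_t(i)^2=\int\gamma f_i .$$

This gives the covariance.

If $N_i=0$, then $y(i)=0$ and we take $F=g=0$. Otherwise, project $z(i)$ onto the closed span of the process $e(i)$, and write $z(i)=Fe(i)+z^\perp$. The coefficients $F_j=\mathbb E[z_t(i)e_{t-j}(i)]/N_i$ vanish for $j\le0$. Let $N_ig$ be the spectral density of $z^\perp$. Then $f_i=N_i(|F|^2+g)$, so $F$ and $g$ are bounded. The inequality $\int\gamma f_i\le N_i$ is (5). Also $y(i)=(1+QF)e(i)+Qz^\perp$, which gives the spectrum.

If $B=0$, then $z$ is a function of $v$ and $\mathbb E[e_t\mid v]=0$, so $F=0$. If $B$ is diagonal, multiplying the state equation by $e_{t-1}(i)$ and taking expectations gives $F_1=B_{ii}$. ∎

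## V. Algorithm and Main Results

### A. The Exact Limit of Prediction

Define

$$\kappa=\sup\{\Phi(S_{F,g}):(F,g)\text{ feasible}\}.\tag{6}$$

We treat three classes of stable systems, each with its own version of this constant.

| Class | Restriction in (6) | Constant |
|---|---|---|
| All systems | none | $\kappa$ |
| $B$ diagonal and nonnegative | $F'(0)\ge0$ | $\kappa_+$ |
| $B=0$ | $F=0$ | $\kappa_0$ |

The second class contains the setting of the algorithm in [1]. Lemma 2 below shows that all three constants are finite.

The quantity $\frac12\log\kappa_0$ is the capacity of the Gaussian channel with noise spectrum $n$ and unit power. If $Q$ has no zero in the closed disc, then $\frac12\log\kappa$ is the feedback capacity formula of [10] for that channel, with feedback filter $QF$. The proofs do not use this interpretation.

**Theorem 1.** *Fix $q$ and one of the three classes, and let $\kappa_*$ be its constant.*

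*(a) There is one $H\in\mathcal H$ such that, for every system in the class and every coordinate,*

$$\mathrm{Opt}_i\ \ge\ N_i\ \ge\ \mathrm{Err}_i(H)/\kappa_*\ \ge\ \mathrm{Lin}_i/\kappa_* .$$

*(b) For every $\varepsilon>0$, some system in the class satisfies*

$$\mathrm{Lin}_1>(\kappa_*-\varepsilon)\,\mathrm{Opt}_1,\qquad \sum_i\mathrm{Lin}_i>(\kappa_*-\varepsilon)\sum_i\mathrm{Opt}_i .$$

*In this system $D=0$, the matrices $B,\Sigma_V,\Sigma_W$ are diagonal, and each row of $A$ has at most four nonzero entries. Stability and both inequalities persist under all sufficiently small perturbations of $A,B,D,\Sigma_V,\Sigma_W$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *The supremum of $\mathrm{Lin}_i/\mathrm{Opt}_i$ over each class equals its constant. This remains true if the noise covariances must be positive definite and, in the second class, if the diagonal of $B$ must be strictly positive.*

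### B. Prediction Algorithm

The filter of Theorem 1(a) comes from a minimax argument. The following explicit filter attains the constant when $B=0$. For general $B$, its guarantee on the relative excess error is within a factor two of the best possible.

> **Algorithm 1: Prediction without the latent graph**
>
> **Input:** $q$, $D$ and the past observations. **Output:** $\hat x_t$.
>
> 1. Find $\lambda$ with $\int(\lambda-n)_+=1$, and set $\kappa_w=\exp\int\log_+(\lambda/n)$.
> 2. Find the minimum-phase (outer) function $H_w$ with $H_w(0)>0$ and $|H_w|^2=\kappa_w\min(1,n/\lambda)$.
> 3. Return (3) with $H=H_w$.

Since $\int\log|H_w|^2=0$, we have $H_w(0)=1$.

**Lemma 2.** *We have $\kappa_0=\kappa_w$. Moreover, $\mathrm{Err}_i(H_w)\le\kappa_0N_i$ when $B=0$, and $\mathrm{Err}_i(H_w)\le(2\kappa_0-1)N_i$ for every stable system. Finally,*

$$\kappa_0\le\kappa_+\le\kappa\le2\kappa_0-1.\tag{7}$$

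*Proof.* By construction, $\|H_w\|^2=\kappa_w(1-1/\lambda)$ and $|H_wQ|^2\le\kappa_w\gamma/\lambda$. Therefore

$$\int|H_w|^2(1+|Q|^2f)\le\kappa_w\quad\text{whenever } f\ge0,\ \int\gamma f\le1.\tag{8}$$

By (4), $\kappa_0\le\kappa_w$. Conversely, the pairs $(0,\min\{j,(\lambda-n)_+/\gamma\})$ are feasible. Their spectra increase to $\max(1,\lambda/n)$ as $j\to\infty$, so $\kappa_0=\kappa_w$.

For a general feasible pair, $S_{F,g}+S_{-F,g}=2(1+|Q|^2f)$. Also

$$\int|H_w|^2S_{-F,g}\ge\|H_w(1-QF)\|^2\ge1,$$

because $H_w(1-QF)$ has constant term one. With (8), this gives $\int|H_w|^2S_{F,g}\le2\kappa_0-1$. The claims follow from Lemma 1 and (4). ∎

### C. Missing Values

Now suppose that $x_t$ is missing and that $x_t(i)$ is estimated from all $x_s$ with $s\ne t$. Define $\tau$ and $\iota$ by

$$\int(\tau\sqrt n-n)_+=1,\qquad \frac1\iota=\int\min(1,\sqrt n/\tau).$$

**Theorem 2.** *Over stable systems with $B=D=0$, the supremum of the ratio of the best linear imputation error to the optimal imputation error is $\iota$. If a nonnegative diagonal $B$ is allowed, the supremum is infinite.*

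*Proof.* See Appendix B. ∎

## VI. Results for Specific Lag Distributions

### A. Binary Lags

**Theorem 3.** *Let $\theta_{\max}=1$ and $0<q_1\le\frac12$. Let $r$ be the unique root in $(0,1)$ of*

$$r^2Q(r)^2=q_0q_1(1-r)^2(1-r^2),\tag{9}$$

*and put $c=1-(1-r^2)/Q(r)$. Then $\kappa=r^{-2}$, and Theorem 1(a) holds for the class of all systems with the exponential smoother*

$$\hat y_{t+1}=c\,\hat y_t+(1-c)\,y_t .$$

*The supremum of $\mathrm{Lin}_1/\mathrm{Opt}_1$ equals $\kappa$ already among systems with $p=2$.*

*Proof.* See Appendix C. ∎

For a fair lag, (9) becomes $2r^3-2r^2+3r-1=0$. This gives $\kappa\approx6.357$ and $c\approx-0.207$. As $q_1\to0$, we have $\kappa\sim1/q_1$. Rare lags can thus make linear prediction very inefficient, although it is optimal when $q_1=0$.

### B. Long Lags

**Theorem 4.**

*(a) As $\|q\|_2\to0$, we have $\kappa\le1+(4+o(1))\|q\|_2$, whatever the support of $q$.*

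*(b) If $q$ is uniform on $L=\theta_{\max}+1$ values, then as $L\to\infty$,*

$$\kappa_0=1+(C_0+o(1))L^{-2/3},\qquad C_0=4\cdot3^{1/3}\pi^{-4/3}\approx1.254 .$$

*Consequently, $1.25\,L^{-2/3}\le\kappa-1\le2.51\,L^{-2/3}$ for all large $L$.*

*Proof.* Let $\mu(s)$ be the measure of $\{n\le s\}$. By Lemma 2,

$$\int_0^\lambda\mu(s)\,ds=1,\qquad \log\kappa_0=\int_0^\lambda\frac{\mu(s)}s\,ds.\tag{10}$$

Let $\rho=\|q\|_2^2=\int|Q|^2$, and assume $\rho<\frac12$. Markov's inequality gives $\mu(s)\le(1+s)\rho$.

For small $s$ we use a sumset argument in the manner of Halász [13]. If $\Theta,\Theta'$ are independent lags, then $\gamma(\omega)=\frac12\mathbb E|1-e^{i\omega(\Theta-\Theta')}|^2$. Hence $\sqrt\gamma$ is subadditive. For $s\le\frac12$ and $j=\lfloor(2s)^{-1/2}\rfloor$, the $j$-fold sumset of $\{\gamma\le s\}$ lies in $\{\gamma\le\frac12\}$, which has measure at most $2\rho<1$. Nonempty compact subsets of the circle satisfy $|X+Y|\ge\min(1,|X|+|Y|)$ [14]. Since $\gamma\le n$,

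$$\mu(s)\le2\rho/j\le4\rho\sqrt{2s}\qquad(s\le\tfrac12).\tag{11}$$

(a) For $s_0\ge1$, split the second integral in (10) at $\frac12$ and at $s_0$. This gives

$$\log\kappa_0\le8\rho+\rho\,(s_0+\log 2s_0)+1/s_0 .$$

Take $s_0=\rho^{-1/2}$ and apply (7).

(b) Put $\varphi=L\omega/2$, so that normalized measure is $d\varphi/(\pi L)$. The condition $n\le s$ reads

$$L|\sin(\varphi/L)|\le\sqrt{1+s}\,|\sin\varphi| .$$

It forces $|\varphi|\le\frac\pi2\sqrt{1+s}$. For $s\le L$, the left side is therefore $(1+o(1))|\varphi|$, uniformly.

Summing over the periods of $|\sin\varphi|$ shows that $\{|\varphi|\le R|\sin\varphi|\}$ has length

$$\frac{4R}{\pi}\int_0^1\arccos u\,du+O(1)=\frac{4R}\pi+O(1).$$

Thus $L\mu(s)=(4/\pi^2+o(1))\sqrt s+O(1)$, uniformly for $s\le L$.

The first identity in (10) now gives $\lambda\sim(3\pi^2L/8)^{2/3}$. By (11), the range $s\le\frac12$ contributes $O(1/L)$ to the second. Hence $\log\kappa_0\sim8\sqrt\lambda/(\pi^2L)\sim C_0L^{-2/3}$. The last claim follows from (7). ∎

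## VII. Conclusion

We determined the largest factor by which linear one-step prediction can be improved in the random-lag model. It can be large for rare lags, and it tends to one as the lag distribution spreads out. Several questions remain.

- For uniform lags with feedback, we determine the leading coefficient of $\kappa-1$ only within a factor two.
- The systems that approach $\kappa$ have widely different noise scales, and for general $q$ their dimension grows. The sharp constant under a bound on conditioning is open.
- The stock experiment of [1] uses several horizons and selects $\theta_{\max}=0$. Our results cover neither longer horizons nor deterministic lags, and the sharp constant for longer horizons is unknown.

## Appendix

### A. Proof of Theorem 1

Call a system a *single loop* if $D=0$, the noise covariances are diagonal, and $B=\mathrm{diag}(b,0,\dots,0)$. Substituting $x(1)=Qz(1)+e(1)$ in its state equation gives a time-invariant linear system driven by $e(1)$ and $v$. We call this the *averaged system*. Its two inputs are uncorrelated at all lags, because $v_s$ is $\mathcal G_t$-measurable for $s\le t$ and is independent of $e_t$ for $s>t$.

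**Lemma 3.** *Suppose that the free responses of the averaged system decay, and that its transfer function $F$ from $e(1)$ to $z(1)$ satisfies $P:=\int\gamma|F|^2<1$. Then the single loop is stable.*

*Proof.* Set $v=w=0$ and fix the state at time zero. Then

$$z_t(1)=\bar z_t+\sum_{1\le s<t}F_{t-s}\,e_s(1),$$

where $\bar z$ is deterministic and decays geometrically. The $e_s(1)$ are centered and orthogonal. Their variances $a_s$ therefore satisfy

$$a_t=\mathrm{Var}_\Theta(\bar z_{t-\Theta})+\sum_{1\le s<t}a_s\,\mathrm{Var}_\Theta(F_{t-s-\Theta}).$$

Since $\sum_j\mathrm{Var}_\Theta(F_{j-\Theta})=\|F\|^2-\|QF\|^2=P$, we get $\sum_{t\le T}a_t\le C+P\sum_{t\le T}a_t$, with $C$ independent of $T$. Thus $\sum_ta_t<\infty$. The averaged system then gives $\sum_t\mathbb E|z_t|^2<\infty$, which implies stability. ∎

The next lemma is the main construction. It reveals latent states to a nonlinear predictor while hiding them from every linear one. Let $\theta_-$ and $\theta_+$ be the smallest and largest lags in the support of $q$.

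Take a stable single loop, a set $J$ of its coordinates, an integer $K$ and a number $R>0$. Modify the loop as follows.

- Give every original coordinate except the first an observation noise of variance $R^2$.
- Append a latent coordinate $u$ that is independent white Gaussian noise of variance $R^2$.
- For $\chi=u$, and for each $\chi=u+z(j)$ with $j\in J$, append $K$ latent coordinates whose value at time $t$ is $\chi_{t-1}$.

The appended coordinates have no additive observation noise. If $J$ is empty, nothing is appended. The result is again a stable single loop, since the new coordinates do not feed back.

**Lemma 4.**

*(i) For $j\in J$, the value $z_s(j)$ can be computed from $x_{s+1+\theta_-}$ and $x_{s+1+\theta_+}$, except on a detectable failure event. This event is independent of the original loop, and its probability is at most $4(1-\min\{q_{\theta_-},q_{\theta_+}\})^K$.*

*(ii) For fixed $K$, as $R\to\infty$, the error $\mathrm{Lin}_1$ tends to the linear prediction error of the scalar series $x(1)$. The same holds for linear imputation.*

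*Proof.* (i) The values of each sequence $\chi$ are almost surely distinct. At time $s+1+\theta_-$, its $K$ copies display only values $\chi_{s'}$ with $s'\le s$. At time $s+1+\theta_+$, they display only values with $s'\ge s$. The intersection of the two displayed sets is therefore $\{\chi_s\}$ or empty.

It is nonempty exactly when some copy draws $\theta_-$ at the first time and some copy draws $\theta_+$ at the second. This depends only on the lags of the copies. Recover $u_s$ and $u_s+z_s(j)$ in this way, and subtract.

(ii) Write the observations of all coordinates but the first as $x'=x'_{\rm loop}+x'_u+e'$. Here $x'_{\rm loop}$ and $x'_u$ are the parts of $Qz$ due to the original loop and to $u$. The first part does not depend on $R$, and the second is independent of the original loop.

The process $e'$ has mean zero given $(v,w(1),\Theta(1))$, and these determine $z$ and $x(1)$. Hence $e'$ is uncorrelated with $z$ and $x(1)$ at all times. By Lemma 1, it is white with covariance at least $R^2(\int\gamma)I$.

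Let $\Lambda$ be the linear error using $x(1)$ alone. Consider a linear estimator whose coefficients on $x'$ have Euclidean norm $a$. Its error is at least

$$(\sqrt\Lambda-Ca)_+^2+a^2R^2\int\gamma,$$

where $C^2$ bounds the spectral density matrix of $x'_{\rm loop}$. The infimum over $a$ tends to $\Lambda$ as $R\to\infty$. Ignoring $x'$ gives the matching upper bound. ∎

**Lemma 5.** *Suppose that a stable system has a spectral density matrix of $x$ that is positive definite on the whole circle. Then nearby systems are stable, and at this system $\mathrm{Lin}_i$ is continuous and $\mathrm{Opt}_i$ is upper semicontinuous in the parameters.*

*Proof.* Stability is open because the spectral radius is continuous. Drive all nearby systems with the same lags and the same standard Gaussian vectors. The series (2) converges geometrically in $L^2$, locally uniformly in the parameters. Hence $x_t$ varies continuously in $L^2$, and its spectral density $S_x$ varies continuously in the uniform norm.

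For any $\delta>0$, nearby spectral densities lie between $(1-\delta)S_x$ and $(1+\delta)S_x$. This gives continuity of $\mathrm{Lin}_i$. Finally, $\mathrm{Opt}_i$ is the infimum of the errors of Lipschitz functions of finitely many past observations, and each such error is continuous. ∎

We now prove the two parts of Theorem 1.

**Part (a).** Let $\mathcal S$ be the convex set of spectra allowed in the definition of $\kappa_*$. For $S\in\mathcal S$ and $\delta>0$, put

$$C_{S,\delta}=\Big\{H\in\mathcal H:\int|H|^2S\le\kappa_*+\delta\Big\}.$$

These sets are closed and convex in a Hilbert space, so they are weakly closed. The set $C_{1,1}$ is bounded, so it is weakly compact.

Suppose that $C_{S_1,\delta},\dots,C_{S_m,\delta}$ had no common point. Then the convex, upward closed set

$$\Big\{a\in\mathbb R^m:\text{ some }H\in\mathcal H\text{ has }\int|H|^2S_j\le a_j\text{ for all }j\Big\}$$

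would omit $(\kappa_*+\delta,\dots,\kappa_*+\delta)$. A separating hyperplane would give a convex combination $S$ of the $S_j$ with $\int|H|^2S\ge\kappa_*+\delta$ for all $H\in\mathcal H$. Since $S\in\mathcal S$, this contradicts (4).

By compactness, one $H$ lies in all the sets $C_{S,\delta}$. Lemma 1 then gives $\mathrm{Err}_i(H)\le\kappa_*N_i$.

**Part (b).**

*Step 1: a polynomial pair.* Take a feasible pair of the class whose value is close to $\kappa_*$, and let $f=|F|^2+g$. The Fejér means $F^{(m)},f^{(m)}$ converge boundedly almost everywhere. By Jensen's inequality, $f^{(m)}\ge|F^{(m)}|^2$.

Multiplying both by $1-\delta$ changes the spectrum $S^{(m)}$ to $(1-\delta)S^{(m)}+\delta$. For small $\delta$ and large $m$, we thus obtain a polynomial $F$ and a cosine polynomial $g\ge0$ with three properties: inequality (5) is strict, $S=S_{F,g}$ is strictly positive, and $\Phi(S)$ is as close to $\kappa_*$ as we wish. The restriction on $F$ is preserved.

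In the first two classes, a small change of $F$ makes $b=F'(0)$ nonzero, and positive in the second class. In the third class, $F=0$ and $b=0$. By the Fejér–Riesz theorem, $g=|G|^2$ for a real polynomial $G$. Multiplying by a power of $\zeta$, we may assume that $\zeta^{\theta_{\max}+2}$ divides $G$.

*Step 2: realizing the spectrum.* Write $z,x,e$ for the first coordinates, and let $\xi$ be a latent coordinate that is standard white Gaussian noise. We realize the recursion

$$z=-QFz+Fx+G\xi.\tag{12}$$

Let $-QF=\sum_j\alpha_j\zeta^j$, and let $m\ge1$ bound the degrees of $QF$ and $G$. Introduce latent coordinates $s^1,\dots,s^m$, with $s^{m+1}=0$, by

$$
\begin{aligned}
s^j_t&=s^{j+1}_{t-1}+\alpha_jz_{t-1}+\frac{F_{j+1}}b\,(z_{t-1}-s^1_{t-1})+G_j\xi_{t-1},\\
z_t&=s^1_t+b\,x_{t-1}.
\end{aligned}
$$

In the second line, $s^1_t$ stands for the right side of its own equation. The fraction is omitted when $F=0$. This is a single loop with at most four nonzero entries in each row of $A$. Since $z_{t-1}-s^1_{t-1}=bx_{t-2}$, unrolling the equations gives (12).

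After finitely many steps, the averaged system reads $z=Fe+G\xi$. Its free responses thus vanish in finite time, and Lemma 3 gives stability.

Give the first coordinate observation noise of variance $\sigma^2=1-\int\gamma(|F|^2+g)>0$. By Lemma 1,

$$N_1=\sigma^2+N_1\int\gamma|F|^2+\int\gamma g .$$

Hence $N_1=1$, and $x$ has spectral density $S$.

*Step 3: approaching the oracle.* Apply Lemma 4, with $J$ consisting of the coordinates $z$ and $\xi$. Iterating (12) expresses $(Qz)_t$ as a finite linear combination of two kinds of variables:

- observations $x_s$ with $s<t$;
- values $z_s$ and $\xi_s$ with $s\le t-\theta_{\max}-2$.

By Lemma 4(i), the latter can be decoded from observations before time $t$. Predict $(Qz)_t$ if all these decodings succeed, and predict $0$ otherwise. Since $e_t$ is orthogonal to every square-integrable $\mathcal G_t$-measurable variable,

$$\mathrm{Opt}_1\le1+\Pr(\text{failure})\,\mathbb E(Qz)_t^2 .$$

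The right side does not depend on $R$, and it tends to $1$ as $K\to\infty$. Fix $K$ large and then take $R$ large. By Lemma 4(ii), $\mathrm{Lin}_1$ approaches $\Phi(S)$. This proves the first inequality.

*Step 4: sums and perturbations.* Multiply all latent and observed coordinates except the first by a small constant. This preserves the structure of the system, as well as $\mathrm{Lin}_1$ and $\mathrm{Opt}_1$. It makes all other errors arbitrarily small, which proves the second inequality.

By the proof of Lemma 4(ii), the spectral density matrix of the observations is a sum of two positive semidefinite matrices. One has first diagonal entry $S>0$. The other is diagonal and positive on all remaining coordinates. The sum is positive definite, so Lemma 5 gives persistence under perturbation. ∎

### B. Proof of Theorem 2

**Case 1: $B=D=0$.** The variable $e_t$ has mean zero given $z$ and all $x_s$ with $s\ne t$. Every imputation error is therefore at least $N_i$.

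The two-sided filter $H=\iota\min(1,\sqrt n/\tau)$ has constant coefficient $\int H=1$, so it defines a linear imputation rule. For a feasible pair $(0,g)$, the definition of $\tau$ gives

$$\int H^2S_{0,g}\le\iota^2\Big(\int\min(1,n/\tau^2)+\tau^{-2}\Big)=\iota^2\int\min(1,\sqrt n/\tau)=\iota .$$

With Lemma 1, this proves the upper bound.

Conversely, the truncations of $g=(\tau\sqrt n-n)_+/\gamma$ are feasible. Their spectra increase to $\max(1,\tau/\sqrt n)$, so their interpolation errors tend to $\iota$. Apply Steps 1–3 of Appendix A to them. Step 1 approximates $\int1/S$ by bounded convergence. The linear imputation error then approaches $\iota$ by Lemma 4(ii). The optimal imputation error is at most $\mathrm{Opt}_1$, which approaches $1$.

**Case 2: feedback.** Take the scalar loop $z_t=x_{t-1}/2$ with unit observation noise. Its averaged system is stable, and $F=\zeta/(2-\zeta Q)$ satisfies $|F|\le1$. Since $\int\gamma<1$, Lemma 3 applies.

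The spectral density of $x$ is $N_1/|1-\zeta Q/2|^2\ge4/9$, so its linear interpolation error is at least $4/9$. Apply Lemma 4 with $J=\{1\}$. The missing value $x_t(1)=2z_{t+1}(1)$ is decoded from observations at times $t+2$ and later. The optimal error therefore tends to zero as $K\to\infty$, uniformly in $R$. For each $K$, the linear error exceeds $1/3$ once $R$ is large. ∎

### C. Proof of Theorem 3

On $[0,1]$, the left side of (9) increases from zero and the right side decreases to zero. Thus $r$ exists and is unique. Put

$$a=Q(r),\qquad k=\frac{(1-r)(1-r^2)}{ra}.$$

Since $q_1\le\frac12$, we have $a\ge(1+r)/2$, and hence $|c|<1$. Equation (9) says that $q_0q_1k^2=1-r^2$. We also have

$$(1-\zeta)(1-r\zeta)-k\zeta Q(\zeta)=(1-c\zeta)(1-\zeta/r),\tag{13}$$

because both sides have degree at most two and agree at $0$, $r$ and $1$.

**Upper bound.** The smoother corresponds to $H=(1-\zeta)/(1-c\zeta)$. Define

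$$W=\frac{Q}{1-c\zeta},\qquad U_*=\frac{-k\zeta}{1-r\zeta},\qquad Y=H+WU_* .$$

By (13), $Y=(1-\zeta/r)/(1-r\zeta)$, so $|Y|=1/r$ on the circle. Also $\|U_*\|^2=1/(q_0q_1)$.

For a feasible pair, put $U=(1-\zeta)F$ and $h=|1-\zeta|^2g$. Since $\gamma=q_0q_1|1-\zeta|^2$, condition (5) becomes

$$\|U\|^2+\int h\le\|U_*\|^2.$$

Let $V=U-U_*$. Since $V(0)=0$, we have $\langle\zeta/(1-r\zeta),V\rangle=V(r)/r$, and likewise for $WV$. Using $Y=1+(r-1/r)\zeta/(1-r\zeta)$, we obtain

$$\langle Y,WV\rangle=\nu\langle U_*,V\rangle,\qquad \nu=\frac{(1-r^2)W(r)}{rk}=\frac{a^3}{(1-r)^2(a+d)},$$

where $d=r+r^2$.

We claim that $|W|^2\le\nu$ on the circle. The function $|W|^2$ is a ratio of affine functions of $\cos\omega$, so it suffices to check $\zeta=\pm1$. With $\ell=2a-1-r\in[0,a]$,

$$\frac{W(1)^2}\nu=\frac{a+d}{a(1+r)^2},\qquad \frac{W(-1)^2}\nu=\Big(\frac{\ell}{\ell+d}\Big)^2\frac{a+d}a .$$

The first ratio is at most one because $a(2+r)\ge1+r$. The second is at most one because $\ell/(\ell+d)\le a/(a+d)$. This proves the claim, and it follows that

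$$
\begin{aligned}
\int|H|^2S_{F,g}&=\|Y+WV\|^2+\int|W|^2h\\
&\le r^{-2}+\nu\Big(2\langle U_*,V\rangle+\|V\|^2+\int h\Big)\\
&=r^{-2}+\nu\Big(\|U\|^2+\int h-\|U_*\|^2\Big)\le r^{-2}.
\end{aligned}
$$

Thus $\kappa\le r^{-2}$, and $\mathrm{Err}_i(H)\le r^{-2}N_i$ by Lemma 1.

**A matching system with $p=2$.** For $\beta\in(0,1)$, let $G=1/((1-\beta\zeta)(1-r\zeta))$. Choose $k_\beta>0$ with $k_\beta^2\int\gamma|G|^2=\beta$. As $\beta\to1$, dominated convergence gives $\int\gamma|G|^2\to k^{-2}$, so $k_\beta\to k$.

Let the first coordinate follow

$$
\begin{aligned}
z_t&=(\beta+r)z_{t-1}-\beta r\,z_{t-2}-k_\beta\,(x_{t-1}-q_0z_{t-1}-q_1z_{t-2})+v_t,\\
x_t&=z_{t-\Theta_t},
\end{aligned}
$$

with $v_t$ of unit variance. The second latent coordinate stores $z_{t-1}$.

The averaged system is $z=Fe+Gv$, where $F=-k_\beta\zeta G$. Lemma 3 applies with $P=\beta$. The oracle error $N=N_1$ satisfies $N=\beta N+\int\gamma|G|^2$, so $N\to\infty$ as $\beta\to1$.

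*The linear error.* The spectral density of $x$ is at least $N|1+QF|^2$. By (13), the function $1+QF$ has a zero that tends to $r$. By Jensen's formula, the linear prediction error of the scalar series $x$ is at least $(r^{-2}-o(1))N$. Apply Lemma 4(ii) with $J$ empty, taking $R$ large for each $\beta$. This gives $\mathrm{Lin}_1\ge(r^{-2}-o(1))N$.

*The nonlinear error.* Let $\delta_t=z_t-z_{t-1}$. Then $e_t=(q_1-\Theta_t)\delta_t$, and

$$\delta_t=m_{\Theta_{t-1}}\delta_{t-1}+\epsilon_t,\qquad m_0=r-kq_1,\quad m_1=r+kq_0,\tag{14}$$

where

$$\epsilon_t=v_t+(k-k_\beta)e_{t-1}-(1-\beta)(z_{t-1}-rz_{t-2}).$$

Since $\mathbb Ez_t^2=(k_\beta^2N+1)\|G\|^2=O(N/(1-\beta))$, we have $\mathbb E\epsilon_t^2=o(N)$. Also, (9) and $Q(r)>q_0$ give $r^2<(q_1/q_0)(1-r^2)=k^2q_1^2$. Hence $m_0<0<m_1$.

First consider (14) with $\epsilon=0$ and $\delta_{t-4}\ne0$. The observed increment is

$$\Delta_s=x_s-x_{s-1}=(1-\Theta_s)\delta_s+\Theta_{s-1}\delta_{s-1}.$$

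For $(\Theta_{s-1},\Theta_s)=00,\ 01,\ 10,\ 11$, the ratio $\Delta_s/\delta_{s-1}$ equals $m_0,\ 0,\ 1+m_1,\ 1$, respectively. In particular, $\Delta_s$ vanishes exactly at the pattern $01$.

If $\Delta_{s-1}$ and $\Delta_s$ are both nonzero, then $(\Theta_{s-2},\Theta_{s-1},\Theta_s)$ is one of $000,\ 100,\ 111,\ 110$. The corresponding values of $\Delta_s/\Delta_{s-1}$ are distinct:

$$m_0<\frac{m_0m_1}{1+m_1}<m_1<m_1(1+m_1).$$

It follows that $(\Delta_{t-3},\dots,\Delta_t)$ determines $(\Theta_t,\delta_t)$:

1. If $\Delta_{t-1}$ and $\Delta_t$ are both nonzero, their ratio gives the lags, and hence $\delta_{t-1}$ and $\delta_t$.
2. If $\Delta_t=0$, then $(\Theta_{t-1},\Theta_t)=01$ and $\Delta_{t-1}\ne0$. The lag $\Theta_{t-2}$ equals $1$ if $\Delta_{t-2}=0$, and otherwise it is given by $\Delta_{t-1}/\Delta_{t-2}$. This determines $\delta_{t-2}$, and then $\delta_t$.
3. If $\Delta_{t-1}=0$, the previous case gives $\delta_{t-1}$ and $\Theta_{t-1}=1$. Then $\delta_t=m_1\delta_{t-1}$, and $\Delta_t/\delta_{t-1}$ gives $\Theta_t$.

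The oracle's predicted increment is

$$(Qz)_{t+1}-x_t=\Theta_t\delta_t+q_0\delta_{t+1}.$$

When $\epsilon=0$, it is therefore a function of $(\Delta_{t-3},\dots,\Delta_t)$. This function is defined on finitely many lines through the origin and is linear on each, so it is Lipschitz. Extend it to a Lipschitz function $\psi$ on $\mathbb R^4$. The function $\psi$ does not depend on $\beta$.

In the actual system, predict

$$\hat x_{t+1}=x_t+\psi(\Delta_{t-3},\dots,\Delta_t).$$

Compare with the recursion that has $\epsilon=0$, the same lags and the same $\delta_{t-4}$. Both the argument of $\psi$ and the oracle's increment change by $O(\sum_{s=t-3}^{t+1}|\epsilon_s|)$. Hence $\mathbb E(\hat x_{t+1}-(Qz)_{t+1})^2=o(N)$, and $\mathrm{Opt}_1\le(1+o(1))N$.

Thus $\mathrm{Lin}_1/\mathrm{Opt}_1\ge r^{-2}-o(1)$. By Theorem 1(a), $\kappa\ge r^{-2}$, which matches the upper bound. ∎
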